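# The Communication Limits of Slashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof-of-stake protocol can confirm a transaction by showing each validator a short proof that some quorum voted for it. To punish a consistency violation, it must also find out who voted. Budish, Lewis-Pye and Roughgarden showed that one-third of the stake can be slashed if the adversary holds less than two-thirds and message delays respect a large known bound $\Delta^*$. We determine how much communication such a guarantee costs while no attack is under way.

Consider one epoch with $n=3f+1$ equal deposits, an adversary holding at most $2f+1-k$ of them, and a protocol that tolerates $f$ faults and confirms in time less than $\Delta^*$. Its *load* is the expected number of bits per responsive validator that it uses to confirm a transaction when $f$ random validators are silent. Put $\Phi(c)=\log_2\big[\binom nc/\binom{2f+1}{c}\big]$. We prove the following, omitting here the terms due to error probabilities.

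- A protocol that slashes $\sigma$ validators after every violation has load at least $\Phi(\sigma)/k-3$, even if it uses private randomness and cryptography.
- Suppose that honest validators must also be safe from slashing when the bound $\Delta^*$ fails, and that the protocol does not rely on hiding its choices from the network scheduler. Then the load is at least $\Phi(f+\sigma)/k-4$. Catching even one culprit costs about $0.25\,n/k$ bits per validator.
- Given ideal $\lambda$-bit signatures, hashes and succinct proofs, both bounds are attained up to $o(n/k)+O(\lambda)$, for every $\sigma\le f+1$.

In particular, against an adversary with a fraction $\rho^*<2/3$ of the stake, a full third can be slashed with load $O(\lambda+1/(2/3-\rho^*))$. The earlier protocols that we know of have load $\Omega(n)$. Against an adversary with $2f$ deposits, load $\Omega(n)$ is unavoidable.

## 1 Introduction

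### 1.1 Knowing That a Quorum Voted vs. Knowing Who Voted

Consistency and liveness can be had with very little communication. In HotStuff [20], a leader collects votes and compresses them into a threshold signature. Apart from the transactions, each other validator receives a constant number of cryptographic objects per block.

Budish, Lewis-Pye and Roughgarden [6], henceforth BLR, ask for more. Their EAAC property ("expensive to attack in the absence of collapse") requires a consistency violation to cost the attacker part of its stake and to cost honest validators nothing. They give a protocol, PosT, that slashes one-third of the stake if the adversary holds less than two-thirds and delays are at most $\Delta^*$. They explain why neither fraction can be improved in their model, and they leave efficiency to future work.

A threshold signature does not reveal its signers. Protocols that identify a constant fraction of the validators as culprits therefore send each validator either the individual votes or an aggregate signature with an $n$-bit list of signers [6, 10, 14, 19]. With a million validators, that list takes 125 kilobytes. This raises two questions.

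- **(Q1)** Does slashing require more communication than consistency and liveness do?
- **(Q2)** How much can be saved by accepting a smaller penalty, or by guarding against a smaller adversary?

### 1.2 Overview of Results

**The parameters.** There are $n=3f+1$ validators with equal deposits, and a *quorum* is a set of $2f+1$ of them. The adversary controls at most $2f+1-k$ validators, so every quorum has at least $k$ honest members. We call $k$ the *slack*. We count the bits per responsive validator needed to confirm one transaction when a random set of $f$ validators is silent, and call the expectation the *load*. As in BLR, confirmation must be faster than $\Delta^*$.

Our bounds use the function $\Phi(c)$ defined in the abstract. Up to lower-order terms, it is the number of bits needed to name $c$ members of an arbitrary quorum, when the sender may choose which members to name.

**A lower bound for all protocols.** Theorem 4.1 shows that slashing $\sigma$ validators requires load about $\Phi(\sigma)/k$. The adversary can run one side of a fork with only $k$ honest participants. Whatever is later learned about the other participants must come from the messages that those $k$ received.

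**A jump at the first culprit.** PosT never slashes an honest validator, even if delays exceed $\Delta^*$. We call such a protocol *robust*. Theorem 4.2 raises the bound to about $\Phi(f+\sigma)/k$ for robust protocols, provided that their guarantees hold when the network scheduler knows the validators' keys and coins. This covers deterministic, error-free protocols. The reason is that the adversary can leave nearly $f$ of the named validators out of the other side of the fork. These validators then look honest and slow, so their names are of no use.

**Matching protocols.** Theorem 5.1 attains both bounds up to $o(n/k)+O(\lambda)$, using ideal $\lambda$-bit signatures, hashes and succinct proofs. The leader erasure-codes a list of signers, and a log is confirmed only when a quorum has acknowledged its shares. The list is reassembled only after an attack. When $n/(k\lambda)\to\infty$, the optimal load is $(C+o(1))\,n/k$, with $C$ as follows.

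| Validators slashed | Honest validators safe if delays are at most $\Delta^*$ | Robust (as in Theorem 4.2) |
|---|---|---|
| $1$ | $0$ | $\log_2 3-4/3\approx0.252$ |
| $n/6$ | $\approx0.109$ | $\approx0.459$ |
| $f+1$ | $\log_2 3-4/3\approx0.252$ | $\log_2 3-2/3\approx0.918$ |

### 1.3 Discussion

**The two-thirds threshold.** For an adversary with a fraction $\rho^*$ of the stake, $n/k$ is about $1/(2/3-\rho^*)$. The cost of slashing therefore depends on the distance to BLR's threshold. With a million validators and $\rho^*=0.66$, a $1/k$ share of the signer list is about 150 bits. At $k=1$, slashing a third of the stake requires $\Omega(n^2)$ bits in total, against $O(n\lambda)$ for classical consensus.

**Scope.** Our protocols are proved correct for one epoch with a fixed validator set, including the release of its deposits. We do not treat the handover between epochs [6, 14] or observers outside the validator set. Load is an average, and the leader still handles $\Theta(n)$ messages. We do not optimize computation or the cost of recovery. The lower bounds measure the cost of an unpredictable set of responsive validators. They do not say that this cost recurs if the same validators respond every time.

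### 1.4 Further related work

**Accountability: positive results.** The closest work is that of Sheng et al. [19]. They show that variants of PBFT and HotStuff can identify $f+1$ culprits among up to $2f$ Byzantine validators, and they count the honest transcripts needed to do so. They replace threshold signatures by aggregate signatures with bitmaps, noting that this may worsen communication. Civit et al. [10] and Komatovic et al. [14] obtain accountability by adding votes on the output of an arbitrary protocol, an idea that we reuse. The latter paper also obtains EAAC. Civit et al. [9] achieve subquadratic accountable agreement with sampled committees, where the number of culprits exposed is governed by the committee size. Lewis-Pye and Roughgarden [16] improve recovery after a violation.

**Lower bounds on communication.** A signature that identifies all its signers must be long enough to encode their set (see, e.g., [4]). Boyle, Cohen and Goel [5] avoid this cost in Byzantine agreement by using certificates that omit the signers. That counting argument concerns a single certificate, whereas our bounds apply to arbitrary protocols and allow unlimited interaction after the attack. Dolev and Reischuk [11] bound the worst-case communication of deterministic agreement. Recent bounds concern the dissemination of payloads [15] and accountability for liveness failures [8]. We know of no earlier bound on normal-case communication in terms of the penalty and the size of the adversary.

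**Techniques.** Our attacks refine the partition argument of Dwork, Lynch and Stockmeyer [13], in which faulty players run two copies of the honest code (see also [2]). Our protocols use verifiable information dispersal [7, 18], with different thresholds for different data as in [1]. From BLR we take an extra voting stage that leaves evidence with honest validators, a cooldown that gives the evidence time to spread, and recovery by Dolev–Strong broadcast [12].

## 2 The model

We specialize BLR's two-timescale model to a single epoch. We use point-to-point channels so that communication can be counted. Logarithms are to base 2.

**Validators.** The validator set is $V=\{1,\dots,n\}$, where $n=3f+1$. Each validator is always active and has a deposit of one unit. A static adversary controls at most
$$t=2f+1-k$$
validators, where $1\le k\le f$. A protocol may use a setup that samples keys and stateless oracles, and each validator may have a private random tape.

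**Communication.** Validators share a clock with timeslots $1,2,\dots$. A message sent at $s$ arrives after $s$ and by $\max\{s,\mathrm{GST}\}+1$, where GST is finite and unknown. (We have scaled the normal delay bound $\Delta$ to 1.) An execution is *timely* if every message between honest validators arrives within $\Delta^*$ timeslots, where $\Delta^*$ is known.

Messages are words of a fixed prefix-free binary code, and each records its sender and sending timeslot. Duplicates are ignored. The size $|\tau|$ of a set $\tau$ of messages is the sum of their lengths.

**Logs.** An environment issues transactions to validators. One special transaction, $\mathsf{end}$, asks for the epoch to end. A *log* is a sequence of transactions with nothing after $\mathsf{end}$. It is *final* if it contains $\mathsf{end}$. Two logs *conflict* if neither is a prefix of the other.

Each validator maintains a *confirmed* log. A *consistency violation* occurs if honest validators confirm conflicting logs, or if an honest validator's confirmed log fails to extend its earlier one.

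**Settlement.** A validator may *settle* at most once, by outputting a set $S\subseteq V$. It then regards the deposits of $S$ as destroyed and all other deposits as refunded.

**Classical requirements.** Every protocol must satisfy the following whenever at most $f$ validators are Byzantine.

- **(C1)** There is no consistency violation, and honest validators confirm only issued transactions.
- **(C2)** If every honest validator has received a transaction by $s$, then by $\max\{s,\mathrm{GST}\}+T_l$ every honest validator's confirmed log contains it or is final.
- **(C3)** An honest validator that confirms a final log at $s$ settles with $\emptyset$ by $s+\Gamma$.

Here $T_l$ and $\Gamma$ are parameters of the protocol, and $T_l$ does not depend on $\Delta^*$.

## 3 The cost of slashing

### 3.1 Measures That Do Not Work

Certificate length is a poor measure, because the evidence can be stored elsewhere. Our protocols have certificates of $O(\lambda)$ bits. The run in which everyone responds is uninformative, because the set of voters is then known in advance. Worst-case communication is also unsuitable, because deterministic agreement already needs $\Omega(f^2)$ messages [11]. We therefore measure a synchronous run in which a random quorum responds.

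### 3.2 The Formal Definitions

**Definition 3.1.** Let $1\le\sigma\le f+1$. A protocol is *$\sigma$-slashing* if the following hold in every timely execution with at most $t$ Byzantine validators.

- **(a)** All honest validators that settle do so with the same set, and this set contains no honest validator.
- **(b)** If there is a consistency violation, then every honest validator settles, with a set of size at least $\sigma$.

It is *robustly $\sigma$-slashing* if, in addition, no honest validator settles with a set containing an honest validator in any execution with at most $t$ Byzantine validators, timely or not.

Settlement is irrevocable, so (b) requires the penalty to come before any refund. Conditions (a) and (b) are the one-epoch form of BLR's $\alpha$-EAAC property, with $\alpha=1-\sigma/t$. Their optimal guarantee corresponds to $\sigma=f+1$.

For a set $F$ of $f$ validators and a transaction $x\ne\mathsf{end}$, let $G(F,x)$ be the following run. The validators in $F$ send nothing. The others are honest and receive $x$ at timeslot 1. No other transaction is issued, $\mathrm{GST}=0$, and every message takes one timeslot.

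Fix a transaction $\mathsf{tr}\neq\mathsf{end}$. Let $T(F)$ be the first timeslot of $G(F,\mathsf{tr})$ by which all honest validators have confirmed $\mathsf{tr}$, or $T_l+1$ if that is earlier. For $p\notin F$, let $\tau_p(F)$ be the set of messages that $p$ receives from validators by $T(F)$.

**Definition 3.2.** The *load* of a protocol is
$$\mathbb E\Big[\frac1{2f+1}\sum_{p\notin F}|\tau_p(F)|\Big],$$
where $F$ is uniformly random and the expectation also covers the setup and tapes.

**Errors.** An *attack* specifies the Byzantine validators, their behavior, the delays and the environment. In a *copy attack*, Byzantine validators only run copies of the honest code under their own keys. The adversary chooses which messages each copy sees and which of its messages are sent on.

A copy attack is *blind* if the adversary's choices depend only on its own coins and on the current confirmed logs. It is *informed* if these choices, including whom to corrupt, may depend on the whole setup and all tapes. A protocol has *error $\eta$* against a class of attacks if, under each attack in the class, its requirements fail with probability at most $\eta$.

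A deterministic protocol that is correct in all executions has error 0 against both classes. The attacks that we construct take polynomial time if the protocol does and its deadlines, including one for settlement, are polynomial.

**The function $\Phi$.** For $0\le c\le 2f+1$, define
$$\Phi(c)=\log\frac{\binom nc}{\binom{2f+1}c}=\log\frac{\binom nf}{\binom{n-c}f}=\sum_{j=0}^{c-1}\log\Big(1+\frac f{2f+1-j}\Big).$$
The summands increase with $j$, and the first $f$ of them are less than 1. Hence, whenever the arguments are in range,
$$\Phi(k)\le k,\qquad \Phi(b)\le\Phi(c+b)-\Phi(c)\le\log\binom{f+b}{b}. \tag{1}$$
The last expression is the sum of the final $b$ summands. If $n\to\infty$ and $c/n\to x$, then Stirling's formula gives
$$\frac{\Phi(c)}n\to\varphi(x):=h\Big(\frac13\Big)-(1-x)\,h\Big(\frac1{3-3x}\Big),$$
where $h$ is the binary entropy function.

## 4 Impossibility results

The first bound allows private randomness and cryptography. It is proved in Section 7.

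**Theorem 4.1 (Lower Bound for Slashing).** *Suppose $\Delta^*>T_l$. A $\sigma$-slashing protocol with error $\eta$ against blind copy attacks has load at least*
$$(1-3\eta)\,\frac{\Phi(\sigma)}k-3.$$

The second bound shows that robustness costs as much as naming $f$ more validators. It is proved in Section 8.

**Theorem 4.2 (Lower Bound for Robust Slashing).** *Suppose $\Delta^*>T_l$. A robustly $\sigma$-slashing protocol with error $\eta$ against informed copy attacks has load at least*
$$(1-4f\eta)\,\frac{\Phi(f+\sigma)}k-4.$$

Neither proof uses (C3), so both bounds hold even if deposits can never be withdrawn. We leave open the optimal load of robust protocols that need only withstand blind attacks. Secretly sampling the signers might help there.

## 5 Slashing with optimal load: a possibility result

Let $\lambda$ bound the length of a transaction, a validator name, a counter, a signature, a hash and a succinct proof. Section 9.1 states how we idealize the last three.

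**Theorem 5.1 (Matching Protocols).** *Assume ideal signatures, hashes and succinct proofs. For all $1\le k\le f$ and $1\le\sigma\le f+1$, there are two deterministic polynomial-time protocols with $T_l=O(n)$ and $\Gamma=3(n+\Delta^*)$:*

1. *a $\sigma$-slashing protocol with load at most $\Phi(\sigma)/k+o(n/k)+O(\lambda)$;*
2. *a robustly $\sigma$-slashing protocol with load at most $\Phi(f+\sigma)/k+o(n/k)+O(\lambda)$.*

*Here $o(n/k)$ means $(n/k)\,\varepsilon(n/k)$ for a fixed bounded function $\varepsilon$ that tends to 0 at infinity.*

If $t\le\rho^*n$ with $\rho^*<2/3$, then $k\ge(2/3-\rho^*)n$. Part 2 then slashes $f+1$ validators with load $O(\lambda+1/(2/3-\rho^*))$.

Both lower bounds apply to these protocols. A copy attack involves no forged signature or false proof, so it can defeat them only by producing a hash collision. Knowing the signing keys does not help an efficient attack to find one. The three theorems therefore give the following.

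**Corollary 5.2.** *Under the assumptions of these theorems, let $n/(k\lambda)\to\infty$, $\sigma/n\to x$ and $\eta=o(1/n)$. The optimal load is $(\varphi(x)+o(1))\,n/k$ for $\sigma$-slashing, and $(\varphi(x+\frac13)+o(1))\,n/k$ for robust $\sigma$-slashing.*

## 6 Overview of the protocols

Both protocols run HotStuff and then *seal* its output. Validators vote for the output, the leader disperses lists of signers, and validators sign receipts for their shares. A seal is a succinct proof that a quorum signed receipts. Any quorum has $k$ honest members, so a list dispersed with reconstruction threshold $k$ can be recovered later.

Dispersing the whole list of voters in this way costs $n/k$ bits per validator. To reach the optimal constants we use a second threshold $K\approx\sqrt{fk}$. When $k$ is small compared with $n$, a whole list is cheap at threshold $K$, and $K$ is also small compared with $n$. Only a partial list is dispersed at threshold $k$.

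**The custody protocol** proves part 1. Its partial list names $\sigma+K$ validators that signed receipts for shares of the whole list. After an attack, either $K$ of them produce their shares, or at least $\sigma$ are slashed for withholding. Slashing for withholding relies on the bound $\Delta^*$.

**The robust protocol** proves part 2 and slashes only for conflicting votes. Its partial list omits only a limited number of voters. If one side of a fork has $K$ honest receipts, its whole list is recovered and has a large intersection with the other side's partial list. If neither does, both quorums consist of nearly the same Byzantine validators, and the two partial lists have a large intersection.

## 7 The lower bound for slashing: the proof of Theorem 4.1

**The intuition.** Let $W$ be a set of $k$ validators. The adversary corrupts everyone outside $F\cup W$ and privately performs $G(F,\mathsf{tr})$ with $W$. In public, its validators behave just like the honest members of $F$, who have seen nothing of this run. To slash $\sigma$ validators safely, the protocol must find $\sigma$ validators outside $F\cup W$. Its only information about $F$ is what $W$ received.

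**The formal proof.** Fix a transaction $\mathsf{tr}'\notin\{\mathsf{tr},\mathsf{end}\}$ and put $T^*=T_l+2$. Let $R$ consist of the setup and two independent tapes $r_p,r'_p$ for each validator $p$. Runs $G(\cdot,\mathsf{tr})$ use the tapes $r_p$, and runs $G(\cdot,\mathsf{tr}')$ use the tapes $r'_p$.

Fix a $k$-set $W$ and a member $w\in W$. For $F$ disjoint from $W$, write $\tau(F)=(\tau_p(F))_{p\in W}$.

The construction has a further parameter, a set $J\subseteq V\setminus W$ with $|J|\le f-k$. This section needs only $J=\emptyset$. Let $A=A(J)$ consist of the $2f+1$ lowest-numbered validators outside $W\cup J$.

**The public system.** Given $R$, $J$ and a tuple $\tau=(\tau_p)_{p\in W}$, run one instance of the honest code for each $p\notin J$, as follows.

- The instance uses tape $r_p$ if $p\in W$, and $r'_p$ otherwise.
- At timeslot 1, instances in $W$ receive $\mathsf{tr}$ and instances in $A$ receive $\mathsf{tr}'$.
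- Messages within $W$ and messages within $A$ take one timeslot. Messages to $J$ are discarded. Any other message sent at $s$ arrives at $\max\{s+1,T^*\}$.
- Each $p\in W$ also receives every message of $\tau_p$ whose sender is outside $W$, one timeslot after its recorded sending time.

Let $\mathrm{Out}(R,\tau,J)$ be the set with which $w$ settles, or $\emptyset$ if it never does. This definition does not refer to $F$.

**Execution $E(F,J)$.** Let $F$ be an $f$-set disjoint from $W\cup J$. The honest validators are $F\cup W$, and they use the tapes assigned to them in the public system. The other $t$ validators are Byzantine.

Each Byzantine validator outside $J$ runs a *public copy*. The public copies and the honest validators receive transactions and exchange messages as in the public system.

Each Byzantine validator $p$ also runs a *hidden copy*, with tape $r_p$, which receives $\mathsf{tr}$ at timeslot 1. Hidden copies exchange messages only with each other and with $W$, with delay 1. They send nothing from timeslot $T(F)$ onward. The adversary recognizes that timeslot from the confirmed logs.

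**Lemma 7.1.** *The execution $E(F,J)$ is timely, and its honest validators behave as their instances in the public system for $(R,\tau(F),J)$. If $G(F,\mathsf{tr})$ and $G(V\setminus A,\mathsf{tr}')$ satisfy (C1) and (C2), then $E(F,J)$ has a consistency violation.*

*Proof.* Take $\mathrm{GST}=T^*-1$. Delays between honest validators are at most $T^*-1\le\Delta^*$.

Before $T^*$, the members of $W$ hear only from each other and from hidden copies. By induction on timeslots, $W$ and the hidden copies reproduce $G(F,\mathsf{tr})$ through $T(F)<T^*$. The messages that hidden copies send to $W$ are therefore exactly the additional messages specified in the public system. This proves the first claim.

Before $T^*$, the public instances in $A$ hear only from each other, so they reproduce $G(V\setminus A,\mathsf{tr}')$. Some member of $A$ is honest, since $|A|>t$. Under the stated hypothesis, it confirms a log containing $\mathsf{tr}'$ and not $\mathsf{tr}$, while $w$ confirms a log containing $\mathsf{tr}$ and not $\mathsf{tr}'$. These logs conflict. ∎

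**Lemma 7.2.** *Let $c\le t$. Suppose that for every $k$-set $W$ there is a function of $(R,\tau(F))$ that outputs $c$ validators outside $F\cup W$ with probability at least $1-\delta$, where $F$ is a uniformly random $f$-subset of $V\setminus W$ independent of $R$. Then the load is at least*
$$(1-\delta)\,\frac{\Phi(k+c)-\Phi(k)}k-3.$$

*Proof.* Fix $W$, and let $\mathbf H$ denote Shannon entropy. When the function succeeds, its output leaves at most $\binom{n-k-c}f$ possibilities for $F$. Conditioning on whether it succeeds, as in Fano's inequality, gives
$$\mathbf H(F\mid R,\tau)\le 1+(1-\delta)\log\binom{n-k-c}f+\delta\log\binom{n-k}f.$$
Since $\mathbf H(F\mid R)=\log\binom{n-k}f$, we obtain
$$\sum_{p\in W}\mathbf H(\tau_p)\ \ge\ \mathbf H(F\mid R)-\mathbf H(F\mid R,\tau)\ \ge\ (1-\delta)\big(\Phi(k+c)-\Phi(k)\big)-1.$$

Kraft's inequality says that $\sum_m2^{-|m|}\le1$, where $m$ ranges over all messages. The sum of $2^{-|\mu|}$ over all finite sets $\mu$ of messages is therefore $\prod_m(1+2^{-|m|})\le e$. Gibbs' inequality now gives $\mathbf H(\tau_p)\le\mathbb E|\tau_p|+\log e$. Hence
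$$\mathbb E\sum_{p\in W}|\tau_p(F)|\ \ge\ (1-\delta)\big(\Phi(k+c)-\Phi(k)\big)-1-k\log e.$$

Average over a uniformly random $W$. Then $F$ is uniform and, given $F$, the set $W$ is a uniform $k$-subset of $V\setminus F$. The left side thus averages to $k$ times the load. Divide by $k$ and use $1/k+\log e<3$. ∎

**Analysis.** Choose $F$ uniformly outside $W$ and take $J=\emptyset$. The runs $G(F,\mathsf{tr})$, $G(V\setminus A,\mathsf{tr}')$ and $E(F,\emptyset)$ all arise from blind copy attacks. With probability at least $1-3\eta$, all three meet their requirements.

In that event, Lemma 7.1 and Definition 3.1 show that $\mathrm{Out}(R,\tau(F),\emptyset)$ has at least $\sigma$ members and avoids $F\cup W$. Apply Lemma 7.2 with $c=\sigma$, and use $\Phi(k+\sigma)-\Phi(k)\ge\Phi(\sigma)$ from (1). This proves Theorem 4.1. ∎

## 8 The lower bound for robust slashing: the proof of Theorem 4.2

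**The intuition.** The members of $J$ take part in only one side of the fork, so a robust protocol cannot slash them. We simulate the public system, move one slashed validator into $J$, and simulate again with the same $\tau$. Each simulation must yield a new name. This continues until $W\cup J$ has $f$ members.

**The formal proof.** We keep the notation of Section 7.

**Lemma 8.1.** *Suppose $w$ settles in $E(F,J)$. Then there is an execution $E'(F,J)$ of a copy attack, with honest set $F\cup W\cup J$, in which $w$ settles with the same set.*

*Proof.* Let $w$ settle at $s$. Make each $p\in J$ honest, with tape $r_p$ and input $\mathsf{tr}$, and let it take the place of its hidden copy. Deliver the messages of the hidden run, through timeslot $T(F)$, as before. Hold every other message to or from $J$ until after $\mathrm{GST}:=\max\{s,T^*\}$.

The members of $J$ had no public copies. So all other validators and copies receive the same messages as in $E(F,J)$ through timeslot $s$. ∎

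**Analysis.** Choose $F$ uniformly outside $W$, and put $J_0=\emptyset$. For $i=0,\dots,f-k$, define
$$S_i=\mathrm{Out}(R,\tau(F),J_i).$$
If $i<f-k$, put $J_{i+1}=J_i\cup\{\min S_i\}$. Abandon the process if $S_i$ is empty or meets $W\cup J_i$. All of these sets are functions of $(R,\tau(F))$.

Say that step $i$ *succeeds* if $|S_i|\ge\sigma$ and $S_i$ avoids $F\cup W\cup J_i$. Suppose that all earlier steps succeeded. Then $J_i$ has $i$ members and avoids $F\cup W$. Consider the four executions
$$G(F,\mathsf{tr}),\qquad G(V\setminus A(J_i),\mathsf{tr}'),\qquad E(F,J_i),\qquad E'(F,J_i).$$
If the first three meet their requirements, then $|S_i|\ge\sigma$ and $S_i$ avoids $F\cup W$, as in Section 7. If the fourth does too, then $S_i$ avoids $J_i$, by Lemma 8.1 and robustness.

Each of these executions can be produced by an informed copy attack. The attack samples $F$ and one spare tape per validator, computes $J_i$ by simulation, and proceeds if the earlier steps succeeded and the execution is defined. In the second execution the validators' real tapes serve as the $r'_p$. In the others they serve as $r'_p$ for $p\in F$ and as $r_p$ for $p\notin F$. In every case $R$ has the required distribution.

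Step $i$ is therefore the first to fail with probability at most $4\eta$. There are at most $f$ steps, so all succeed with probability at least $1-4f\eta$. In that event, $J_{f-k}\cup S_{f-k}$ contains $f-k+\sigma$ validators outside $F\cup W$. Apply Lemma 7.2 with $c=f-k+\sigma$, and use $\Phi(k)\le k$. This proves Theorem 4.2. ∎

## 9 A possibility result: the proof of Theorem 5.1

### 9.1 Review of the ingredients

**Cryptography.** We use signatures, a hash function $H$, and succinct proofs of knowledge for NP statements [3], which we call *attestations*. We idealize them as follows. Every valid attestation has a witness known to some validator. Among the strings known to validators, including these witnesses, there is no hash collision and no forged signature of an honest validator.

**The base protocol.** We use Basic HotStuff [20] with round-robin leaders and clock-driven views of $O(1)$ timeslots. Attestations serve as quorum certificates, and missing ancestor blocks are fetched on request. We rely on the following standard properties, which hold when at most $f$ validators are Byzantine.

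- **(H1)** Honest outputs only grow, never conflict, and contain only issued transactions.
- **(H2)** If a view has an honest leader and starts at or after GST, then all honest validators end it with the same output. That output contains every transaction that the leader held when the view started.
- **(H3)** Each view of $G(F,\mathsf{tr})$ uses $O(n\lambda)$ bits in total.

**Broadcast.** The Dolev–Strong protocol [12] tolerates $t<n$ Byzantine validators and takes $t+1$ rounds. All honest validators output the same value, possibly $\bot$, and this is the sender's value if the sender is honest. Its timing requirement is that an honest validator's round-$j$ messages reach each honest recipient by the end of that recipient's round $j$.

**Naming members of a set.** We need an efficient covering code. We build one by applying greedy set cover [17] to short blocks.

**Lemma 9.1.** *Given $P\subseteq V$ and $c\le|P|$, one can compute in polynomial time a string of length at most*
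$$\log\frac{\binom nc}{\binom{|P|}c}+O\Big(\frac{n\log\log n}{\log n}\Big)$$
*from which a $c$-subset of $P$ can be decoded in polynomial time, without knowledge of $P$.*

*Proof.* Put $\ell=\lceil\log n\rceil$, and split $V$ into $\lceil n/\ell\rceil$ blocks of sizes $n_i\le\ell$.

For block $i$ and integers $c_i\le p_i\le n_i$, put $\beta=\binom{p_i}{c_i}/\binom{n_i}{c_i}$. Every $p_i$-subset of the block contains a fraction $\beta$ of its $c_i$-subsets. So, for any family of $p_i$-subsets, some $c_i$-subset lies in at least a fraction $\beta$ of them. Repeatedly choose such a subset for the $p_i$-subsets not yet covered. Since $2^\ell e^{-\ell}<1$, this gives a table of at most $\lceil\ell/\beta\rceil$ sets such that every $p_i$-subset contains one. All the tables can be computed deterministically in time polynomial in $n$.

Now let $p_i$ be the number of members of $P$ in block $i$. Summing over vectors $(c_i)$ with total $c$, Vandermonde's identity gives
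$$\sum\prod_i\binom{n_i}{c_i}=\binom nc,\qquad\sum\prod_i\binom{p_i}{c_i}=\binom{|P|}c.$$
Hence some vector with all $c_i\le p_i$ satisfies
$$\prod_i\frac{\binom{n_i}{c_i}}{\binom{p_i}{c_i}}\le\frac{\binom nc}{\binom{|P|}c}.$$
A vector minimizing the product can be found by dynamic programming. For each block, write down $p_i$, $c_i$ and the index of a table entry contained in $P$. This takes $\log\big[\binom{n_i}{c_i}/\binom{p_i}{c_i}\big]+O(\log\ell)$ bits per block. ∎

### 9.2 The formal specification of the main protocols

Put
$$K=\big\lceil\sqrt{fk}\,\big\rceil,\qquad d=\max\{0,\ f+1-\sigma-K\}.$$
Note that $k\le K\le f$ and $d\le f$.

**Local logs and tags.** Validator $p$ keeps a local log $L_p$, initially empty. Whenever its HotStuff output, cut off after the first $\mathsf{end}$, extends $L_p$, it replaces $L_p$ by that log. Thus $L_p$ only grows, however many validators are Byzantine. The *tag* $\langle L\rangle$ of a log consists of its length, its hash, and a bit saying whether it is final.

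**Votes and notarizations.** A *vote* is a signature on a tag. An honest $p$ votes only for tags of prefixes of $L_p$. A *notarization* of a tag is an attestation that $2f+1$ validators voted for it.

**Dispersed lists.** A *header* contains a tag, a threshold $j$, and the format, length and hash of a string $X$ describing a set of validators. The format is either a bitmap or the code of Lemma 9.1. A *receipt* is a signature on a header. Each header also makes one of two claims about its set:

- for a *voter list*, that every member voted for the tag;
- for a *custodian list*, that every member signed a receipt for a specified voter-list header.

To *disperse* $X$, the leader encodes it by a Reed–Solomon code with $n$ symbols, any $j$ of which determine $X$. Validator $p$'s *share* consists of the header, the $p$th symbol and an attestation. The attestation states that this is the $p$th symbol of a string that matches the header and satisfies its claim.

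A share has $|X|/j+O(\lambda)$ bits. Since there are no hash collisions, any $j$ valid shares of distinct validators for one header decode to the same set, and that set satisfies the claim.

**Signing receipts.** When asked, $p$ stores its share and signs a receipt if all of the following hold:

- the share is valid;
- its tag belongs to a prefix of $L_p$, and $p$ holds a notarization of that tag;
- $p$ holds no notarization of a different tag that is marked final.

**Sealing.** At the end of each view, HotStuff pauses for a constant number of timeslots. The leader sends everyone the tag $\langle L\rangle$ of its local log. Each $p$ returns a vote if this is the tag of a prefix of $L_p$. After each request, the leader waits two timeslots for replies. It gives up for this view if there are too few.

Let $P$ be the set of all validators whose votes arrived. If $|P|\ge2f+1$, the leader sends everyone a notarization. It also disperses the bitmap of $P$ as a voter list with threshold $K$. Call that header $D$. The two protocols now differ.

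*The custody protocol.* The leader collects receipts for $D$ from a quorum. By Lemma 9.1 it selects a set $N$ of $\sigma+K$ members of that quorum. It disperses $N$ as a custodian list for $D$, with threshold $k$ and header $D'$, and collects receipts for $D'$. A *seal* for $\langle L\rangle$ attests that there are headers $D,D'$ of these kinds and thresholds, both with tag $\langle L\rangle$, whose sets $P,N$ satisfy:

- $|P|\ge2f+1$ and $|N|=\sigma+K$;
- $2f+1$ validators signed receipts for $D'$.

*The robust protocol.* By Lemma 9.1 the leader selects $N\subseteq P$ with $|N|=|P|-d$. It disperses $N$ as a voter list with threshold $k$ and header $D'$, and collects receipts for both headers. A *seal* for $\langle L\rangle$ attests that there are headers $D,D'$ of these kinds and thresholds, both with tag $\langle L\rangle$, whose sets $P,N$ satisfy:

- $N\subseteq P$ and $|P\setminus N|=d$;
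- $2f+1$ members of $P$ signed receipts for both headers.

In both protocols the leader sends the seal to everyone. We call a log *sealed* if any validator ever knows a seal for its tag.

**Confirmation.** Validator $p$ confirms a prefix $L$ of $L_p$ when $L$ extends its confirmed log and it holds both a notarization and a seal for $\langle L\rangle$.

**Gossip.** Let $\nu_p$ be the longest prefix of $L_p$ for which $p$ holds a notarization, if there is one. At every timeslot, $p$ sends that tag and notarization to one validator, taking the validators in cyclic order. Validators keep all notarizations that they receive.

**Halting.** A *fork proof* consists of a log $L$, a notarization of $\langle L\rangle$, and a notarized tag of length at most $|L|$ that is not the tag of a prefix of $L$. At every timeslot, $p$ checks whether it can form a fork proof with $L=\nu_p$.

On first forming or receiving a fork proof, $p$ sends it to everyone, *halts*, and starts the recovery procedure. A halted validator signs no more votes or receipts and confirms nothing further. It continues to gossip.

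**The cooldown.** If $p$ confirms a final log at $s$ and has not halted by $s+\Gamma$, where $\Gamma=3(n+\Delta^*)$, then it settles with $\emptyset$.

### 9.3 The formal specification of the recovery procedure

A validator's *dossier* consists of its confirmed log, the seal for that log if there is one, and all shares for which it signed receipts. On halting, it runs $n$ parallel Dolev–Strong broadcasts, one for each validator's dossier. Rounds last $2\Delta^*$ timeslots, measured from its own halting time, and early messages are buffered.

From the $n$ outputs it computes a set $S$. If the dossiers do not contain two conflicting logs with valid seals, then $S=\emptyset$. Otherwise, it decodes every list for which the dossiers contain enough valid shares. It puts a validator $q$ in $S$ if either of the following applies.

- **Double voting.** The validator $q$ is on decoded voter lists for the tags of two conflicting logs in the dossiers.
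- **Withholding (custody protocol only).** The validator $q$ is on a decoded custodian list for some header $D$, and its dossier lacks its valid share for $D$.

It then settles with $S$, unless it has already settled.

### 9.4 Establishing the classical requirements

**Lemma 9.2.** *Both protocols satisfy (C1)–(C3), with $T_l=O(n)$.*

*Proof.* Suppose at most $f$ validators are Byzantine. Any two notarized tags then have a common honest voter, so they are tags of prefixes of one local log. Hence there is no fork proof and no honest validator halts. This gives (C3). Confirmed logs only grow and are prefixes of HotStuff outputs, so (H1) gives (C1).

For (C2), suppose that all honest validators hold a transaction by $s$. One of the first $f+1$ views starting at or after $\max\{s,\mathrm{GST}\}$ has an honest leader. By (H2), all honest validators have the same local log $L$ during that view's sealing steps, and $L$ contains the transaction or is final. They all vote, so $P$ contains them all.

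Any notarized tag that is marked final has an honest voter. It is therefore the tag of a final prefix of $L$, which must be $L$ itself. So all honest validators sign the requested receipts, the leader forms a seal, and they all confirm $L$. ∎

### 9.5 Proving that the protocols carry out slashing

In the next three lemmas, the execution is timely and at most $t$ validators are Byzantine.

**Lemma 9.3.** *If $p$ and $q$ are honest and $\nu_p,\nu_q$ conflict at $s$, then all honest validators halt by $s+n+2\Delta^*$.*

*Proof.* Both logs only grow, so all their later values conflict. Between $s$ and $s+n$, validator $p$ sends $q$ the notarized tag of some value $\nu'_p$ of $\nu_p$. Likewise, $q$ sends $p$ that of some value $\nu'_q$. Without loss of generality, $\nu'_p$ is at least as long as $\nu'_q$.

By $s+n+\Delta^*$, validator $p$ holds the notarized tag of $\nu'_q$. This log is no longer than $\nu_p$ and is not a prefix of it. So $p$ has a fork proof, which reaches everyone within a further $\Delta^*$ timeslots. ∎

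**Lemma 9.4.** *If some honest validator settles by the cooldown rule, then no two sealed logs conflict.*

*Proof.* Suppose $p$ confirms the final log $L^*$ at $s$ and has not halted by $s+\Gamma$. From $s$ onward, $\nu_p=L^*$. By $s'=s+n+\Delta^*$, every honest validator holds a notarization of $\langle L^*\rangle$, after which it signs receipts for no other tag.

Let $L$ be a sealed log. Some honest $q$ signed a receipt with its tag. If $L$ conflicts with $L^*$, then $q$ signed by $s'$, so $\nu_q$ extends $L$ at $s'$. Lemma 9.3 then makes $p$ halt by $s+2n+3\Delta^*<s+\Gamma$, a contradiction. Since $L^*$ is final, every sealed log is a prefix of $L^*$. ∎

**Lemma 9.5.** *Conditions (a) and (b) of Definition 3.1 hold for both protocols.*

*Proof.* If one honest validator halts, all do so within $\Delta^*$ of the first. Rounds of length $2\Delta^*$ therefore meet the timing requirement of Dolev–Strong. All honest validators obtain the same dossiers, including the true dossier of every honest validator, and compute the same $S$.

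*Condition (a).* If an honest validator settles by the cooldown rule, Lemma 9.4 shows that recovery can only output $\emptyset$. Otherwise, every honest settlement uses the common set $S$.

An honest validator votes only for prefixes of one growing log, so it is not named for double voting. If it is on a decoded custodian list for $D$, then it signed a receipt for $D$ before halting. Its dossier contains that share, so it is not named for withholding.

*Condition (b).* Confirmed logs only grow. A violation therefore means that two honest validators $p,q$ confirm conflicting logs. Then $\nu_p$ and $\nu_q$ conflict, so all honest validators halt by Lemma 9.3. By Lemma 9.4, none ever settles by the cooldown rule. The dossiers of $p$ and $q$ contain conflicting logs $L_1,L_2$ with seals.

For $i=1,2$, let $D_i,D'_i,P_i,N_i$ be the headers and sets in a witness for the seal of $L_i$. Let $Q_i$ be the quorum of receipt signers in that witness. Each $Q_i$ has at least $k$ honest members, whose dossiers contain shares for $D'_i$. Hence $N_1$ and $N_2$ are decoded. Also $|P_1\cap P_2|\ge f+1$, since each $P_i$ has at least $2f+1$ members.

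*In the custody protocol,* suppose that for some $i$ at least $\sigma$ members of $N_i$ lack their share for $D_i$ in their dossiers. They are then named for withholding. Otherwise, each $D_i$ has more than $K$ valid shares in the dossiers. Both $P_1$ and $P_2$ are then decoded, and $S\supseteq P_1\cap P_2$. In either case $|S|\ge\sigma$.

*In the robust protocol,* if $d=0$ then $N_i=P_i$ and $S\supseteq P_1\cap P_2$. So assume $d=f+1-\sigma-K$. There are two cases.

- **Case 1: some $Q_i$, say $Q_1$, has at least $K$ honest members.** Then $P_1$ is decoded, and
$$|S|\ge|P_1\cap N_2|\ge f+1-d\ge\sigma.$$
- **Case 2: each $Q_i$ has at least $2f+2-K$ Byzantine members.** There are at most $2f$ Byzantine validators, so $|Q_1\cap Q_2|\ge2f+4-2K$. Since $Q_i\subseteq P_i$,
$$|S|\ge|N_1\cap N_2|\ge2f+4-2K-2d=2\sigma+2.$$

This proves (b). ∎

The robust protocol uses only the double-voting rule. Every decoded voter list satisfies its claim, whatever the broadcasts deliver. This rule therefore names no honest validator in any execution, timely or not, and the protocol is robust.

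### 9.6 Completing the proof of Theorem 5.1: bounding the load

In $G(F,\mathsf{tr})$, all honest validators confirm in the first view whose leader is outside $F$. The expected number of views up to and including that one is $(n+1)/(2f+2)<3/2$. By (H3), and since all other messages have $O(\lambda)$ bits, everything except the shares contributes $O(\lambda)$ to the load.

Shares are sent only in the last of these views. Each validator receives two, of total size
$$\frac nK+\frac bk+O(\lambda),$$
where $b$ is the length of the description of $N$. Write $e_n=O(n\log\log n/\log n)$ for the error term in Lemma 9.1.

In the custody protocol, Lemma 9.1 gives $b\le\Phi(\sigma+K)+e_n$.

In the robust protocol, put $j=n-|P|\le f$. The ratio in Lemma 9.1, with $c=|P|-d$, equals
$$a_j=\binom nj\Big/\binom{j+d}j.$$
For $j<f$ we have $a_{j+1}/a_j=(n-j)/(j+d+1)\ge1$, because $d\le f$. Hence
$$b\le\log a_f+e_n=\Phi(2f+1-d)+e_n,$$
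where $2f+1-d=\min\{2f+1,\ f+\sigma+K\}$.

Put $c_0=\sigma$ for the custody protocol and $c_0=f+\sigma$ for the robust protocol. In both cases, (1) gives
$$b\le\Phi(c_0)+\log\binom{f+K}K+e_n\le\Phi(c_0)+K\log\frac{2ef}K+e_n.$$
With $m=n/k$, the load is therefore at most
$$\frac{\Phi(c_0)}k+O\Big(\sqrt m\,\log m+m\,\frac{\log\log n}{\log n}\Big)+O(\lambda).$$
Since $n\ge m$, the middle term is $o(m)$, uniformly in the other parameters. The same bound on share sizes holds in every later view. This completes the proof of Theorem 5.1. ∎

## References

[1] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Transactions on Information Theory*, 1996.

[2] S. Bano et al. Twins: BFT systems made robust. *OPODIS*, 2021.

[3] N. Bitansky, R. Canetti, A. Chiesa and E. Tromer. From extractable collision resistance to succinct non-interactive arguments of knowledge, and back again. *ITCS*, 2012.

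[4] D. Boneh and C. Komlo. Threshold signatures with private accountability. *CRYPTO*, 2022.

[5] E. Boyle, R. Cohen and A. Goel. Breaking the $O(\sqrt n)$-bit barrier: Byzantine agreement with polylog bits per party. *PODC*, 2021.

[6] E. Budish, A. Lewis-Pye and T. Roughgarden. The economic limits of permissionless consensus. arXiv:2405.09173, 2024.

[7] C. Cachin and S. Tessaro. Asynchronous verifiable information dispersal. *SRDS*, 2005.

[8] J. Cheng, H. Sun, R. Zhou, J. Zhou and Z. Chen. Vigil: Accountable liveness against selective silence. arXiv:2609.18778, 2026.

[9] P. Civit, D. Collins, V. Gramoli, R. Guerraoui, J. Komatovic, M. Vidigueira and P. Zarbafian. Scalable accountable Byzantine agreement and beyond. IACR ePrint 2025/1277.

[10] P. Civit, S. Gilbert, V. Gramoli, R. Guerraoui and J. Komatovic. As easy as ABC: Optimal (A)ccountable (B)yzantine (C)onsensus is easy! *Journal of Parallel and Distributed Computing*, 2023.

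[11] D. Dolev and R. Reischuk. Bounds on information exchange for Byzantine agreement. *Journal of the ACM*, 1985.

[12] D. Dolev and H. R. Strong. Authenticated algorithms for Byzantine agreement. *SIAM Journal on Computing*, 1983.

[13] C. Dwork, N. Lynch and L. Stockmeyer. Consensus in the presence of partial synchrony. *Journal of the ACM*, 1988.

[14] J. Komatovic, A. Lewis-Pye, J. Neu, T. Roughgarden and E. N. Tas. From permissioned to proof-of-stake consensus. arXiv:2506.14124, 2025.

[15] A. Lewis-Pye and P. O'Grady. The Carnot bound: Limits and possibilities for bandwidth-efficient consensus. arXiv:2603.11797, 2026.

[16] A. Lewis-Pye and T. Roughgarden. Beyond optimal fault-tolerance. *AFT*, 2025.

[17] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.

[18] M. O. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *Journal of the ACM*, 1989.

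[19] P. Sheng, G. Wang, K. Nayak, S. Kannan and P. Viswanath. BFT protocol forensics. *CCS*, 2021.

[20] M. Yin, D. Malkhi, M. K. Reiter, G. Golan Gueta and I. Abraham. HotStuff: BFT consensus with linearity and responsiveness. *PODC*, 2019.
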